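# Finite switching rates set sharp limits on disentangling linear interactions from changing environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal interactions and a hidden environment both create statistical dependencies. For linear Langevin systems whose noise amplitude follows a finite Markov chain, their contributions to the mutual information are known to add up when switching is infinitely slow or infinitely fast. Here we remove this time-scale separation, for any fixed stable interaction matrix and fixed relative jump rates. Let $w$ be the switching rate and $L$ the logarithm of the largest ratio of diffusion coefficients. For $w\le1$ we obtain a formula for the information whose error is uniformly bounded and vanishes with $w(1+L)$. For $w\ge1$ the environment contributes $O(w^{-2})$. As $w\to0$, the slow-jumps decomposition is asymptotically exact if and only if $wL^2\to0$ or, for an explicit exceptional class of matrices, $wL\log(1/w)\to0$. With isotropic noise and equal self-relaxation rates, additivity holds in all finite-state environments only when the interaction term is zero. With isotropic noise and symmetric interactions, we replace it by a two-sided inequality valid at every speed.

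---

The components of a biochemical, neural or ecological system act on one another, and they also respond to common surroundings that are rarely measured. Either mechanism makes them statistically dependent. To infer interactions from data, one needs to know how the two effects combine.

Nicoletti and Busiello [1] gave a simple answer for Ornstein-Uhlenbeck processes sharing a switching diffusion coefficient: the mutual information is an interaction term plus an environmental term. They derived this for infinitely fast jumps, and for infinitely slow jumps when the diffusion coefficients are very close or very far apart. On numerical evidence, they proposed it for all parameters. They later found an additional *interference* term for non-linear forces [2]. With Marchetti, they extended the linear decomposition to anisotropic noise [3]. These derivations all assume a time-scale separation, and finite rates are treated by simulation. Interference at finite correlation time has been computed for a different, jointly Gaussian model, in which the environment is an additive colored noise [4].

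In this work we treat the switching model at finite rates, uniformly in the diffusion coefficients. The decomposition acquires two explicit corrections, and they determine exactly when the slow-jumps result applies. They also show that additivity can fail by an arbitrarily large amount in the two-variable model of Ref. [1]. All proofs are in the Supplemental Material (SM).

We measure the dependencies within $x=(x_1,\dots,x_N)$, $N\ge2$, by

$$I(x)=\sum_{\mu=1}^N H(x_\mu)-H(x),\tag{1}$$

where $H$ is the differential entropy. For $N=2$ this is the mutual information. In units of the internal relaxation time, the dynamics is

$$\dot x=-Ax+\sqrt{2D_{i(t)}}\,B^{1/2}\xi(t).\tag{2}$$

The real matrix $A$ has eigenvalues with positive real parts, $B$ is positive definite, and $\xi$ is a standard white noise. The environment $i(t)$ is a stationary irreducible Markov chain on $M\ge2$ states, independent of $\xi$, with rates $w\,W(i\to j)$. All $D_i$ are positive, and $L=\log(D_{\max}/D_{\min})$. We write $I_{\rm tot}$ for the stationary value of Eq. (1).

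Unless stated otherwise, the constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on $A$, $B$ and $W$, never on $w$ or the $D_i$. The notation $f\asymp g$ means $cg\le f\le Cg$.

Let $\sigma(s)=i(-s)$ be the environment read backward in time. As is standard for Markov-modulated processes [5,6], the stationary vector $x=x(0)$ is centered Gaussian given $\sigma$, with covariance

$$S=2\int_0^\infty D_{\sigma(s)}\,e^{-As}Be^{-A^Ts}\,ds.\tag{3}$$

Let $\Sigma$ be the same integral with $D\equiv1$, so that $A\Sigma+\Sigma A^T=2B$. With $Z$ an independent standard Gaussian vector, define

$$I_{\rm int}=\frac12\log\frac{\prod_\mu\Sigma_{\mu\mu}}{\det\Sigma},\qquad I^S_{\rm env}=I\big(\sqrt{D_{\sigma(0)}}\,Z\big).\tag{4}$$

For a positive random scalar $V$ independent of $Z$, a linear change of variables in each entropy gives

$$I\big(\sqrt V\,\Sigma^{1/2}Z\big)=I_{\rm int}+I\big(\sqrt V Z\big).\tag{5}$$

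This is a known property of elliptical laws [7]. A frozen environment has $S=D_{\sigma(0)}\Sigma$, and Eq. (5) then gives the slow-jumps value $I_{\rm int}+I^S_{\rm env}$.

Consider first non-interacting variables, $A=B=\mathbb 1$, and two states $D_-<D_+$. Let $w_\pm=w\pi_\pm$ be the rate of jumps into the state $\pm$, whose stationary probability is $\pi_\pm$. As $L\to\infty$, $I^S_{\rm env}$ tends to $(N-1)H_{\rm jumps}$, where $H_{\rm jumps}=-\sum_i\pi_i\log\pi_i$ [1]. At a finite rate $w\le1$, Theorem 1 below gives instead

$$I_{\rm tot}=I^S_{\rm env}+(N-1)\,\pi_-\big(1-e^{-w_+L/2}\big)\log\frac1w+O(1).\tag{6}$$

The entropy of the jumps therefore does not bound the information created by the environment. After a downward jump, the variables need a time $L/2$ to contract to their new scale. Throughout that time, each of them records how long ago the jump occurred.

With interactions, different directions contract at different rates. Let $\lambda_1\le\dots\le\lambda_N$ be the real parts of the eigenvalues of $A$. By the Jordan form, each variable has a decay rate $\alpha_\mu\in\{\lambda_k\}$ and an integer degree $d_\mu\ge0$, defined by

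$$\|e^{-A^Ts}e_\mu\|\asymp(1+s)^{d_\mu}e^{-\alpha_\mu s},\qquad s\ge0,\tag{7}$$

where $e_\mu$ is the coordinate vector. We label the variables so that $\alpha_1\le\dots\le\alpha_N$. Then $\alpha_\mu\le\lambda_\mu$ (SM, Sec. D), and we set

$$\Gamma=\sum_\mu(\lambda_\mu-\alpha_\mu)\ge0 .$$

Let $T_i=\inf\{s\ge0:\sigma(s)=i\}$ be the time since the environment was last in state $i$. A mode with decay rate $u$ is dominated by the state $i_u$ that maximizes $D_ie^{-2uT_i}$. We call $\theta_u=T_{i_u}$ the *age* of that mode. Let $n$ be the number of distinct positive values among $\theta_{\lambda_1},\dots,\theta_{\lambda_N}$, and define

$$\Phi=\sum_\mu\int_{\alpha_\mu}^{\lambda_\mu}\mathbb E\,\theta_u\,du,\qquad \Theta=\sum_\mu(1+d_\mu)\,\mathbb P(\theta_{\alpha_\mu}>0)-\mathbb E\,n.\tag{8}$$

These quantities involve only the decay exponents and the hitting times of the chain. Finally, put $\eta(\epsilon)=\epsilon\log(e/\epsilon)$.

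**Theorem 1.** *For the model (2), every $0<w\le1$ and all $D_i>0$,*

$$I_{\rm tot}=I_{\rm int}+I^S_{\rm env}+\Phi+\Theta\log\frac1w+O\big(\eta(\epsilon)\big),\qquad \epsilon=\min\{1,w(1+L)\}.\tag{9}$$

*With $\ell=\min\{L,1/w\}$, the corrections satisfy*

$$\Phi\asymp\Gamma\,w\ell^2,\qquad\Theta\asymp w\ell.\tag{10}$$

*For every $w\ge1$ and all $D_i>0$, $I_{\rm tot}=I_{\rm int}+O(w^{-2})$.*

Both limits of Refs. [1,3] follow, now with rates of convergence. The term $\Theta\log(1/w)$ generalizes the timing information in Eq. (6). The term $\Phi$ arises because fast modes die out first, which leaves the variables almost linearly dependent.

For two states, the corrections have a closed form. With $q(u)=1-e^{-w_+L/(2u)}$,

$$\Phi=\frac{\pi_-}{w_+}\sum_\mu\big[\lambda_\mu q(\lambda_\mu)-\alpha_\mu q(\alpha_\mu)\big],\qquad 
\Theta=\pi_-\Big[\sum_\mu(1+d_\mu)q(\alpha_\mu)-q(\lambda_1)\Big].\tag{11}$$

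Since Eq. (10) is two-sided, it gives a necessary and sufficient condition for the slow-jumps result.

**Corollary 1.** *Fix $A$, $B$ and $W$. Let $w\to0$ while the $D_i$ vary arbitrarily. Then $I_{\rm tot}-I_{\rm int}-I^S_{\rm env}\to0$ if and only if*

$$wL^2\to0\quad\text{when }\Gamma>0,\qquad\qquad wL\log(1/w)\to0\quad\text{when }\Gamma=0 .$$

As an example, take the two-state model of Ref. [1],

$$A=\begin{pmatrix}1&-g_1\\-g_2&1\end{pmatrix},\qquad B=\mathbb 1,\tag{12}$$

with $g=\sqrt{g_1g_2}\in(0,1)$. Here $\lambda_{1,2}=1\mp g$ and $\alpha_1=\alpha_2=1-g$. If $w\to0$ and $wL^2\to\beta\in(0,\infty)$, expanding Eq. (11) gives

$$I_{\rm tot}\to I_{\rm int}+H_{\rm jumps}+\frac{\pi_+\pi_-\,\beta\,g}{4(1-g^2)}.\tag{13}$$

If $L\to\infty$ first, then $I_{\rm tot}=2g\pi_-/w_++\pi_-\log(1/w)+O(1)$. The limits of slow jumps and large contrast do not commute.

One might hope to restore additivity by evaluating the environmental term at the same finite rate. Assume $B=\mathbb 1$ and $A_{\mu\mu}=1$, as in Eq. (12). Let $I_{\rm env}$ be the total information for $A=\mathbb 1$ in the same environment. Following Ref. [2], define the interference

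$$\Xi=I_{\rm tot}-I_{\rm int}-I_{\rm env}.$$

**Corollary 2.** *Fix $W$ and a stable $A$ with unit diagonal, and let $B=\mathbb 1$. The following hold as $w\to0$, uniformly in the $D_i$.*

*(i) If some $\lambda_k\ne1$, then $\Gamma>0$ and $\Xi=(1+o(1))\Phi+o(1)$. Thus $\Xi\to0$ if and only if $wL^2\to0$, and $\sup_D\Xi\asymp1/w$.*

*(ii) If all $\lambda_k=1$ and $A$ is not diagonalizable over $\mathbb C$, then $\Xi\to0$ if and only if $wL\log(1/w)\to0$, and $\sup_D\Xi\asymp\log(1/w)$.*

*(iii) If all $\lambda_k=1$ and $A$ is diagonalizable over $\mathbb C$, then $\Xi=O(\eta(\epsilon))$. Thus $\Xi$ stays bounded, and it tends to zero whenever $wL\to0$.*

For Eq. (12) with $(g_1,g_2)\neq(0,0)$, the three classes are $g_1g_2>0$, $g_1g_2=0$ and $g_1g_2<0$. The numerical example of Ref. [1] lies in the third class, the only one with bounded interference.

Even in that class, additivity is not an identity once environments with more states are allowed.

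**Theorem 2.** *Let $A$ be stable with unit diagonal, and let $B=\mathbb 1$. The following are equivalent:*

*(a) $\Xi=0$ for every finite irreducible Markov environment;*

*(b) $I_{\rm int}=0$;*

*(c) $A+A^T=2\cdot\mathbb 1$.*

*Moreover, for each $0<\gamma<\lambda_1$ there is a sequence of such environments along which $I_{\rm tot}-I_{\rm env}$ converges to the interaction term of the matrix $A-\gamma\mathbb 1$.*

For symmetric interactions, the decomposition survives at all speeds as an inequality, and the Markov property is not needed. Let $I_{\rm modes}$ be the total information of the non-interacting system with drift matrix ${\rm diag}(\lambda_1,\dots,\lambda_N)$ in the same environment. Define

$$h(\lambda)=H\big(\sqrt{V_\lambda}\,Z_1\big),\qquad V_\lambda=\int_0^\infty2\lambda e^{-2\lambda s}D(-s)\,ds .$$

**Theorem 3.** *Let $A$ be symmetric positive definite and $B=\mathbb 1$. Replace $D_{i(t)}$ by any stationary measurable process $D(t)$, independent of the noise, with values in a compact subset of $(0,\infty)$. Then*

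$$0\le I_{\rm tot}-I_{\rm int}-I_{\rm modes}\le\sum_\mu\big[h(\alpha_\mu)-h(\lambda_\mu)\big].\tag{14}$$

*The first inequality is strict unless $A$ is diagonal or $D$ is almost surely constant in time.*

In a frozen environment $h$ is constant, and Eq. (14) reduces to the slow-jumps decomposition.

Several questions remain open. The remainder in Eq. (9) is only shown to be bounded when $wL$ does not vanish, and in class (iii) we prove only that $wL\to0$ is sufficient. Our constants depend on $A$, so the crossovers between the three classes are not described. Non-linear forces, whose relaxation need not be exponential, may have different thresholds.

For inference, the main consequence is that a long switching time does not by itself justify the slow-jumps description. When $\Gamma>0$, that time must be large compared with the relaxation time multiplied by $\log^2(D_{\max}/D_{\min})$.

---

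# Supplemental Material

## A. Comparing the entropies of two Gaussian mixtures

Since $D_{\min}\Sigma\le S\le D_{\max}\Sigma$ as quadratic forms, all entropies below are finite. We write $p(\cdot)$ for densities and probability mass functions.

Call a random variable $R$ *tame* if $\mathbb Ee^{c|R|}\le C$ uniformly in the parameters. In Secs. B and C, the parameters are $w\le1$ and the $D_i$. We write $R\approx R'$ if $R-R'$ is tame, and $R\lesssim R'$ if its positive part is tame. Sums and maxima of boundedly many tame variables are tame. So are $\|Z\|^2$ and $\log\|Z\|$, in any fixed dimension.

If $R$ is tame and $\mathcal E$ is an event, Jensen's inequality gives $\exp(c\,\mathbb E[|R|\mid\mathcal E])\le C/\mathbb P(\mathcal E)$. Hence

$$\mathbb E\big[|R|\,1_{\mathcal E}\big]\le C\,\eta\big(\mathbb P(\mathcal E)\big).\tag{S1}$$

If $f\ge0$ has bounded total mass, then $\mathbb E[f(X)/p(X)]\le C$. This yields Barron's coding inequality [8] in the form

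$$-\log p(X)\lesssim-\log f(X),\tag{S2}$$

which also applies to conditional laws.

**Lemma 1.** *Let $X\in\mathbb R^m$, $m\le N$, be centered Gaussian with covariance $S_X$ given the environment. Let $Q=(\iota,k)$ be a function of the environment, where $\iota$ ranges over a fixed finite set and $k$ is an integer vector whose bounded length is determined by $\iota$. Assume that*

*(a) $e^{-R}\hat S\le S_X\le e^R\hat S$ for a tame $R\ge0$ and a positive definite matrix $\hat S$ determined by $Q$;*

*(b) $\|k-\hat k(\iota,X)\|_1$ is tame for some function $\hat k$.*

*Then*

$$-\log p(X)\approx\tfrac12\log\det S_X-\log p(Q).$$

*Proof.* Bayes' rule reads

$$-\log p(X)=-\log p(X|Q)-\log p(Q)+\log p(Q|X).$$

Apply Eq. (S2) to $Q$ given $X$, with $f=e^{-\|k-\hat k(\iota,X)\|_1}$. By (b), the non-negative variable $-\log p(Q|X)$ is tame.

Next apply Eq. (S2) to $X$ given the environment, with $f=p(\cdot|Q)$. This gives

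$$\tfrac12\log\det S_X\approx-\log p(X|\text{environment})\lesssim-\log p(X|Q).$$

Finally, apply it to $X$ given $Q$, with $f(X)=(\det\hat S)^{-1/2}(1+X^T\hat S^{-1}X)^{-N}$. By (a), $X^T\hat S^{-1}X\le e^RX^TS_X^{-1}X$, and the last quadratic form is chi-squared. Hence $-\log p(X|Q)\lesssim\frac12\log\det S_X$. ∎

**Lemma 2.** *Suppose that $-\log p(X)\approx\Psi$ and $-\log p'(X')\approx\Psi'$, where $p$ and $p'$ are the densities of $X$ and $X'$. If $(X,\Psi)=(X',\Psi')$ outside an event $\mathcal E$, then*

$$H(X)-H(X')=\mathbb E[\Psi-\Psi']+O\big(\eta(\mathbb P(\mathcal E))\big).$$

*Proof.* Let $f$ be the density of the measure $\mathbb P(X\in\cdot\,,\mathcal E^c)$. Then $f\le p$, and

$$0\le\int f\log\frac pf\le\int(p-f)=\mathbb P(\mathcal E).$$

The same holds for $p'$. So $\mathcal E^c$ contributes at most $\mathbb P(\mathcal E)$ in absolute value to $\mathbb E[\log p'(X')-\log p(X)]$. On $\mathcal E$, replace the integrand by $\Psi-\Psi'$ and bound the error by Eq. (S1). ∎

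We use Lemma 2 with the following coupling. For a fixed $\Sigma>0$, the total variation distance between $\mathcal N(0,S')$ and $\mathcal N(0,\Sigma)$ is at most $C\|S'-\Sigma\|$. This follows from Pinsker's inequality when the norm is small, and is trivial otherwise. Hence two conditionally Gaussian vectors $x$ and $x'$, with covariances $S$ and $V\Sigma$, can be coupled so that

$$\mathbb P(x\ne x'\mid\text{environment})\le C\,\|S/V-\Sigma\|.\tag{S3}$$

## B. Conditional covariance for $N$ processes and $M$ states

Let $w\le1$. The reversed chain $\sigma$ is stationary and irreducible, with rates proportional to $w$. Let $U_i$ be the duration of its first visit to $i$, and let $U=\min\{1,U_1,\dots,U_M\}$. The laws of $wT_i$ and $wU_i$ do not depend on $w$. The former has an exponential tail and the latter is exponential. Therefore $wT_i$ and $\log U$ are tame.

We need two density bounds:

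* For any set $\mathcal J$ of states, on the event $\sigma(0)\notin\mathcal J$, the vector $(T_j)_{j\in\mathcal J}$ has density at most $Cw^{|\mathcal J|}$.
* For $i\ne j$, the difference $T_i-T_j$ has density at most $Cw$.

For the first, condition on the sequence of visited states and on all holding times except those immediately before the first visits to the states of $\mathcal J$. The remaining holding times are independent, with densities at most $Cw$. The $T_j$, in order of visit, are their image under a triangular affine map with unit diagonal. For the second, leave free only the holding time immediately before the later of the two first visits.

On $T_i>0$, the variable $\log(w+wT_i)$ lies between $\log(wT_i)$ and $wT_i$, and $wT_i$ has a bounded density. Thus

$$\log(1+T_i)\approx1_{\{T_i>0\}}\log(1/w).\tag{S4}$$

Set $y_i(u)=\frac12\log D_i-uT_i$ and $y(u)=\max_iy_i(u)$. For each $u>0$, the second density bound shows that the maximizer $i_u$ is almost surely unique. The function $y$ is convex, with slope $-\theta_u$. In particular, $\theta_u$ is non-increasing in $u$.

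Competition between states is controlled by

$$K=1+\sum_{k=1}^N\sum_{i\ne j}e^{-2|y_i(\lambda_k)-y_j(\lambda_k)|}\big(1+|T_i-T_j|\big)^{2N}.$$

By the Cauchy-Schwarz inequality, the moment of order $1/(4N)$ of each summand is at most

$$\Big(\mathbb E\,e^{-|y_i-y_j|/N}\;\mathbb E\big[1+|T_i-T_j|\big]\Big)^{1/2}\le\big(Cw\cdot C/w\big)^{1/2}=C.$$

The first factor is bounded through the density of $T_i-T_j$, whatever the values of $D_i$ and $D_j$. Hence $\log K$ is tame.

We estimate Eq. (3) using, for each $i$,

$$1_{[T_i,T_i+U)}(s)\le1_{\{\sigma(s)=i\}}\le1_{[T_i,\infty)}(s)\qquad\text{for almost every }s.\tag{S5}$$

*Projections.* Fix a real vector $v\ne0$. In a Jordan basis, each non-zero block of $e^{-A^Ts}v$ is an exponential times a vector polynomial that never vanishes. So $\|e^{-A^Ts}v\|\asymp(1+s)^de^{-\alpha s}$ for some $\alpha\in\{\lambda_k\}$ and $d<N$. We call $(\alpha,d)$ the exponents of $v$.

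Use the lower bound of Eq. (S5) for $i=i_\alpha$, and the upper bound for all $i$. Since $1+T_i\le(1+\theta_\alpha)(1+|T_i-\theta_\alpha|)$, we obtain

$$cU\le\frac{v^TSv}{e^{2y(\alpha)}(1+\theta_\alpha)^{2d}}\le CK.\tag{S6}$$

Together with Eq. (S4), this gives

$$\log|v^Tx|\approx\tfrac12\log v^TSv\approx y(\alpha)+d\,1_{\{\theta_\alpha>0\}}\log(1/w).\tag{S7}$$

*The full matrix.* Choose a real invertible $F$ with $F^{-1}AF=\bigoplus_\lambda A_\lambda$, where $A_\lambda$ collects the eigenvalues with real part $\lambda$. Put $G_\lambda(s)=e^{-A_\lambda s}e^{-A_\lambda^Ts}$. The matrix $F^{-1}BF^{-T}$ is positive definite, so

$$F^{-1}SF^{-T}\asymp\bigoplus_\lambda\int_0^\infty D_{\sigma(s)}G_\lambda(s)\,ds$$

as quadratic forms. For all real $t$, $\|e^{-A_\lambda t}\|\le Ce^{-\lambda t}(1+|t|)^N$. The group property then gives

$$\int_t^{t+U}G_\lambda\ge cU\,G_\lambda(t),\qquad\int_t^\infty G_\lambda\le C\,G_\lambda(t),$$

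$$G_\lambda(t')\le Ce^{-2\lambda(t'-t)}(1+|t'-t|)^{2N}G_\lambda(t).$$

Combining these with Eq. (S5), we find

$$cU\,S_0\le S\le CK\,S_0,\qquad S_0=F\Big[\bigoplus_\lambda D_{i_\lambda}G_\lambda(\theta_\lambda)\Big]F^T.\tag{S8}$$

Since $\det G_\lambda(s)=e^{-2\lambda s\dim A_\lambda}$, it follows that

$$\tfrac12\log\det S\approx\sum_ky(\lambda_k).\tag{S9}$$

## C. Multivariate information at a finite switching rate

We now prove Eq. (9). We apply Lemma 1 to $X=x$ with the set of rates $\Lambda=\{\lambda_k\}$, and to $X=x_\mu$ with $\Lambda=\{\alpha_\mu\}$. In both cases take

$$\iota=\big(\sigma(0),(i_\lambda)_{\lambda\in\Lambda}\big),\qquad\mathcal J=\{i_\lambda:\lambda\in\Lambda\}\setminus\{\sigma(0)\},\qquad k=(\lfloor T_j\rfloor)_{j\in\mathcal J}.$$

Then $|\mathcal J|=n$ for $X=x$, and $|\mathcal J|=1_{\{\theta_{\alpha_\mu}>0\}}$ for $X=x_\mu$.

Hypothesis (a) follows from Eqs. (S6) and (S8), because replacing each age by its integer part changes those bounds only by constant factors.

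For hypothesis (b), let $j\in\mathcal J$, and let $\lambda$ be the smallest element of $\Lambda$ with $i_\lambda=j$. If $X=x_\mu$, take $v=e_\mu$. If $X=x$, take for $v$ a non-zero real or imaginary part of an eigenvector of $A^T$ whose eigenvalue has real part $\lambda$. In both cases $v^Tx$ is a function of $X$, and $v$ has exponents $(\lambda,d)$ for some $d$. By Eq. (S7),

$$\hat k_j=\frac1\lambda\Big[\tfrac12\log D_j+d\log(1/w)-\log|v^Tx|\Big]$$

differs from $k_j$ by a tame variable.

It remains to evaluate $p(Q)$. The first density bound of Sec. B gives $p(Q)\le Cw^{|\mathcal J|}$. Conversely, $f(\iota,k)=\prod_{j\in\mathcal J}we^{-wk_j}$ has bounded total mass on non-negative $k$, and each $wT_j$ is tame. By Eq. (S2), we conclude that $-\log p(Q)\approx|\mathcal J|\log(1/w)$.

Lemma 1, with Eqs. (S7) and (S9), now gives

$$-\log p(x)\approx\Psi:=\sum_ky(\lambda_k)+n\log\frac1w,$$

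$$-\log p(x_\mu)\approx\Psi_\mu:=y(\alpha_\mu)+(1+d_\mu)1_{\{\theta_{\alpha_\mu}>0\}}\log\frac1w.$$

For the frozen vector $x'=\sqrt{D_{\sigma(0)}}\,\Sigma^{1/2}Z$, Lemma 1 applies with $Q=\sigma(0)$. The corresponding variables are $\Psi'=\frac N2\log D_{\sigma(0)}$ and $\Psi'_\mu=\frac12\log D_{\sigma(0)}$.

Let $T$ be the first jump time of $\sigma$. From Eq. (3),

$$\|S/D_{\sigma(0)}-\Sigma\|\le Ce^L\int_T^\infty\|e^{-As}\|^2ds\le Ce^{L-\lambda_1T}.$$

Couple $x$ and $x'$ as in Eq. (S3), and let $\mathcal E=\{x\ne x'\}\cup\{T\le L/\lambda_1\}$. The density of $T$ is at most $Cw$, so

$$\mathbb P(\mathcal E)\le CwL+Cw\int_{L/\lambda_1}^\infty e^{L-\lambda_1t}dt\le Cw(1+L).$$

Since $\eta$ is increasing and concave on $[0,1]$, this gives $\eta(\mathbb P(\mathcal E))\le C\eta(\epsilon)$.

Outside $\mathcal E$, the current state maximizes $y_i(u)$ for every $u\ge\lambda_1$. All ages then vanish, so $\Psi=\Psi'$ and $\Psi_\mu=\Psi'_\mu$. Apply Lemma 2 to the joint law and to each marginal. Since $\sum_\mu\Psi'_\mu=\Psi'$,

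$$I(x)-I(x')=\mathbb E\Big[\sum_\mu\Psi_\mu-\Psi\Big]+O(\eta(\epsilon)).$$

By Eq. (5), $I(x')=I_{\rm int}+I^S_{\rm env}$. Also $y(\alpha_\mu)-y(\lambda_\mu)=\int_{\alpha_\mu}^{\lambda_\mu}\theta_u\,du$, so the expectation equals $\Phi+\Theta\log(1/w)$. This proves Eq. (9). ∎

## D. Size of the corrections and sharp thresholds

*Signs.* The vectors $e_\mu,\dots,e_N$ are linearly independent. They lie in the spectral subspace of $A^T$ for eigenvalues with real part at least $\alpha_\mu$. That subspace therefore has dimension at least $N-\mu+1$, which means $\lambda_\mu\ge\alpha_\mu$. Since $\theta_u$ is non-increasing,

$$\sum_\mu1_{\{\theta_{\alpha_\mu}>0\}}\ge\sum_\mu1_{\{\theta_{\lambda_\mu}>0\}}\ge n .$$

So $\Theta$ is the mean of a non-negative random variable.

*Upper bounds in Eq. (10).* Let $u\in[\lambda_1,\lambda_N]$. If $\theta_u>0$, then $T\le\theta_u\le L/(2u)$. Also $\mathbb E\theta_u\le\mathbb E\max_iT_i\le C/w$. Therefore

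$$\mathbb P(\theta_u>0)\le C\min\{wL,1\}=Cw\ell,\qquad\mathbb E\theta_u\le C\min\{wL^2,1/w\}=Cw\ell^2 .$$

*Lower bounds in Eq. (10).* Assume $L>0$, since otherwise all ages vanish. The $M$ numbers $\log(D_{\max}/D_i)$ include $0$ and $L$. Divide $(0,\ell)$ into $M$ equal open intervals. One of them contains none of these numbers, and it separates the states into two non-empty groups. By irreducibility, $\sigma$ has an allowed jump $i\to j$ across it, with

$$\log(D_j/D_i)\ge\ell/M,\qquad\log(D_{\max}/D_j)\le\ell .$$

Put $t_0=\ell/(8M\lambda_N)$. Consider the event that $\sigma$ starts at $i$, makes its first jump to $j$ during $[t_0,2t_0]$, and then stays at $j$ for at least $\ell/\lambda_1$. Since $w\ell\le1$, it has probability at least $cw\ell$.

On this event, for every $u\in[\lambda_1,\lambda_N]$, we have $y_j(u)-y_i(u)\ge\ell/(4M)$, and $y_j(u)-y_k(u)\ge\ell/2$ for $k\ne i,j$. So $\theta_u=T_j\ge t_0$ throughout that range, and $n=1$. Hence

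$$\mathbb P(\theta_u>0)\ge cw\ell,\qquad\mathbb E\theta_u\ge cw\ell^2,\qquad\Theta\ge c(N-1)w\ell .$$

This proves Eq. (10).

*Two states.* The chain is reversible, so $T_+$ is zero with probability $\pi_+$ and is otherwise exponential with rate $w_+$. We have $y(u)=\frac12\log D_+-u\min\{T_+,L/(2u)\}$. Therefore

$$\mathbb Ey(u)=\tfrac12\log D_+-\frac{\pi_-}{w_+}\,u\,q(u),\qquad\mathbb P(\theta_u>0)=\pi_-q(u).$$

Since $n=1_{\{\theta_{\lambda_1}>0\}}$, Eq. (11) follows.

*Proof of Corollary 1.* Let $w\to0$. If $w\ell\le1/\log^2(1/w)$, then $\eta(\epsilon)=o(1)$. Otherwise $\epsilon\asymp w\ell$, and $\eta(\epsilon)\le Cw\ell\log\log(1/w)$. In both cases,

$$\eta(\epsilon)=o(1)+o\big(w\ell\log(1/w)\big).\tag{S10}$$

By Eqs. (9) and (10), the deviation from the slow-jumps value therefore tends to zero if and only if $\Gamma w\ell^2+w\ell\log(1/w)\to0$. Moreover,

$$w\ell\log(1/w)=\sqrt{w\ell^2}\cdot\sqrt w\log(1/w)=o(1+w\ell^2).\tag{S11}$$

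So for $\Gamma>0$ the condition reduces to $w\ell^2\to0$. In either case, the condition forces $\ell=L$ eventually. ∎

*Proof of Corollary 2.* For $A=\mathbb 1$ we have $\Phi=0$ and $\Theta=(N-1)\mathbb P(\theta_1>0)$. Subtracting the two instances of Eq. (9) gives

$$\Xi=\Phi+\big[\Theta-(N-1)\mathbb P(\theta_1>0)\big]\log(1/w)+O(\eta(\epsilon)).\tag{S12}$$

Suppose $\Gamma=0$, so that $\alpha_\mu=\lambda_\mu$ for all $\mu$. The $m$ coordinate vectors with $\alpha_\mu=\lambda_N$ then span the spectral subspace of $A^T$ for the real part $\lambda_N$. The trace of $A^T$ on this subspace is $m\lambda_N$. It is also a sum of $m$ diagonal entries, so $\lambda_N=1$. As $\sum_k\lambda_k=N$, all $\lambda_k$ equal $1$.

Thus $\Gamma>0$ in case (i), and its claims follow from Eqs. (10) and (S10)–(S12).

If all $\lambda_k=1$, then $\Phi=0$, and the bracket in Eq. (S12) equals $\mathbb P(\theta_1>0)\sum_\mu d_\mu$. All $d_\mu$ vanish exactly when $e^se^{-As}$ is bounded for $s\ge0$, that is, when $A$ is diagonalizable. Cases (ii) and (iii) follow from $\mathbb P(\theta_1>0)\asymp w\ell$ and Eq. (S10). ∎

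## E. Uniform bound for fast jumps

Let $w\ge1$ and $\bar D=\sum_i\pi_iD_i$, so that $x$ has covariance $\bar D\Sigma$. Let $J(X)$ be the Kullback-Leibler divergence of the law of $X$ from the centered Gaussian with the same covariance. Writing each entropy as its Gaussian value minus $J$ gives Cardoso's identity [9],

$$I_{\rm tot}-I_{\rm int}=J(x)-\sum_\mu J(x_\mu).$$

By data processing, $0\le J(x_\mu)\le J(x)$. It suffices to prove $J(x)\le Cw^{-2}$.

Put $Y=\Sigma^{-1/2}S\Sigma^{-1/2}/\bar D-\mathbb 1$. Then

$$Y=\int_0^\infty f(\sigma(s))\,G(s)\,ds,\qquad f(i)=D_i/\bar D-1,$$

where $G$ is deterministic and decays exponentially, together with its derivative. The function $f$ has mean zero and $|f|\le1/\min_i\pi_i$. Hence $\mathbb EY=0$ and $\|Y\|\le C$.

We claim that

$$\Big\|\int_0^tf(\sigma(s))\,ds\Big\|_{L^{12}}\le C\sqrt{t/w}.$$

By rescaling time, it is enough to take $w=1$. For $t\le1$ the bound is trivial. For $t\ge1$, solving the Poisson equation of the chain writes the integral as a bounded term plus a martingale. The quadratic variation of that martingale is at most $C$ times the number of jumps, and the Burkholder-Davis-Gundy inequality gives the claim.

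Integration by parts now yields $\mathbb E\|Y\|^{12}\le Cw^{-6}$. So the event $\mathcal E=\{\|Y\|>1/2\}$ has probability at most $Cw^{-6}$.

Let $\kappa$ be the divergence of $\mathcal N(0,\mathbb 1+Y)$ from $\mathcal N(0,\mathbb 1)$, and let $j$ be a state with $D_j=D_{\max}$. Equation (S5) gives $\mathbb 1+Y\ge cUe^{-2\|A\|T_j}\mathbb 1$. Thus

$$\kappa\le C(1+T_j+|\log U|),\qquad\|\kappa\|_{L^2}\le C\log(ew).$$

By convexity $J(x)\le\mathbb E\kappa$, which settles any bounded range of $w$. We may therefore assume $\mathbb P(\mathcal E)\le1/2$.

Split the mixture according to $\mathcal E$ and use convexity again. On $\mathcal E^c$, bound the Kullback-Leibler divergence by the chi-squared divergence, which is a Gaussian integral. This gives

$$J(x)\le\mathbb E[\kappa1_{\mathcal E}]+\mathbb E\big[\det(\mathbb 1-Y'Y'')^{-1/2}-1\big],$$

where $Y'$ and $Y''$ are independent copies of $Y$ conditioned on $\mathcal E^c$.

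The first term is at most $Cw^{-3}\log(ew)$. By Taylor expansion, the second is at most $C\|\mathbb EY'\|^2+C(\mathbb E\|Y'\|^2)^2$. Since $\|\mathbb EY'\|\le C\,\mathbb P(\mathcal E)$ and $\mathbb E\|Y'\|^2\le C/w$, it is $O(w^{-2})$. This completes the proof of Theorem 1. ∎

## F. Environments that shift the interaction matrix

We prove Theorem 2, starting with its last claim. Since ${\rm tr}A=N$, we have $\lambda_1\le1$. For $\gamma<\lambda_1$, let $\Sigma_\gamma$ and $\phi(\gamma)$ be the matrix $\Sigma$ and the interaction term of $A-\gamma\mathbb 1$.

Fix $0<\gamma<\lambda_1$. For an integer period $P\ge1$ and $\theta$ uniform on $[0,P)$, consider the stationary sawtooth environment

$$D(-s)=\exp\big(-2\gamma\,[(\theta-s)\bmod P]\big).$$

In this section, constants may depend on $A$ and $\gamma$, but not on $P$.

The function $e^{2\gamma\theta}D(-s)$ equals $e^{2\gamma s}$ for $s\le\theta$, and is at most $e^{2\gamma s}$ afterward. Therefore

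$$c\min\{\theta,1\}\,\Sigma_\gamma\le e^{2\gamma\theta}S\le\Sigma_\gamma,\qquad\|e^{2\gamma\theta}S-\Sigma_\gamma\|\le Ce^{-c\theta}.$$

Let $x'=e^{-\gamma\theta}\Sigma_\gamma^{1/2}Z$. The variable $\log\min\{\theta,1\}$ is tame. So Lemma 1 applies to $x$, to $x'$ and to their coordinates, with

$$Q=\lfloor\theta\rfloor,\qquad\hat S=e^{-2\gamma Q}\mathbb 1,\qquad\hat k=-\gamma^{-1}\log\|X\|.$$

In dimension $m$ it gives $-\log p(X)\approx-m\gamma\theta+\log P$, for the primed and unprimed variables alike. By Eq. (S3), $x$ and $x'$ can be coupled with $\mathbb P(x\ne x')\le C/P$. Lemma 2 and Eq. (5) then yield

$$I_{\rm tot}=\phi(\gamma)+I(e^{-\gamma\theta}Z)+O(\eta(1/P)).$$

Because $\gamma<1$, the same formula holds for $A=\mathbb 1$, with interaction term zero. Subtracting, $I_{\rm tot}-I_{\rm env}\to\phi(\gamma)$ as $P\to\infty$.

We next approximate the sawtooth, at fixed $P$, by finite chains. On the states $j=0,\dots,M-1$, put $D_j=e^{-2\gamma Pj/M}$ and

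$$\sigma(s)=\big(\lfloor M\theta/P\rfloor-\Pi(Ms/P)\big)\bmod M,$$

where $\Pi$ is an independent unit-rate Poisson process. This chain is stationary and irreducible, and so is its time reversal.

As $M\to\infty$, the law of large numbers gives, almost surely, $D_{\sigma(s)}\to D(-s)$ for almost every $s$. Hence $S$ converges almost surely, while staying between $e^{-2\gamma P}\Sigma$ and $\Sigma$. The joint and marginal densities converge pointwise, between fixed Gaussian upper and lower bounds. Their entropies converge by dominated convergence, both for $A$ and for $\mathbb 1$. Choosing $M$ large enough for each $P$ proves the last claim.

*(a) implies (b).* By the claim just proved, $\phi(\gamma)=\phi(0)$ on $(0,\lambda_1)$. The function $\phi$ is real-analytic on $(-\infty,\lambda_1)$, so it is constant there. As $\gamma\to-\infty$, we have $|\gamma|\Sigma_\gamma\to\mathbb 1$ and thus $\phi(\gamma)\to0$. Hence $I_{\rm int}=\phi(0)=0$.

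*(b) implies (c).* Equality in Hadamard's inequality makes $\Sigma$ diagonal. The diagonal entries of $A\Sigma+\Sigma A^T=2\cdot\mathbb 1$ then give $\Sigma=\mathbb 1$, and (c) follows.

*(c) implies (a).* The matrix $A-\mathbb 1$ is antisymmetric, so $e^{-As}e^{-A^Ts}=e^{-2s}\mathbb 1$. Both $S$ and $\Sigma$ are then the same as for $A=\mathbb 1$. ∎

## G. Bounds for symmetric interactions in a stationary environment

We prove Theorem 3. The first step is the entropy concavity of scalar Gaussian mixtures. We reproduce the argument of Eskenazis, Nayar and Tkocz [10] and of Eskenazis and Gavalakis [11].

Let $V=\int V_a\,\nu(da)$, where $\nu$ is a probability measure and the random variables $V_a$ take values in a fixed compact subset of $(0,\infty)$. Let $p$ be the density of $\sqrt VZ_1$. The function $r\mapsto p(\sqrt r)$ is a mixture of exponentials, so $\psi(r)=-\log p(\sqrt r)$ is concave. The inequalities of Jensen and Gibbs give

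$$H(\sqrt VZ_1)=\mathbb E\psi(VZ_1^2)\ge\int\mathbb E\psi(V_aZ_1^2)\,\nu(da)\ge\int H(\sqrt{V_a}Z_1)\,\nu(da).\tag{S13}$$

If equality holds, then $\sqrt{V_a}Z_1$ has density $p$ for almost every $a$. Comparing fourth moments gives $\mathbb EV_a^2=\mathbb EV^2$. Hence $\int\mathbb E(V_a-V)^2\nu(da)=0$, and $V_a=V$ almost surely for almost every $a$.

For a probability measure $\rho$ on $[0,\infty)$, let $h[\rho]$ be the entropy of $\sqrt VZ_1$ with $V=\int D(-s)\rho(ds)$. Thus $h(\lambda)=h[\rho_\lambda]$, where $\rho_\lambda(ds)=2\lambda e^{-2\lambda s}ds$. By Eq. (S13), $h[\cdot]$ is concave. By Eq. (S13) and stationarity, $h[\rho*\nu]\ge h[\rho]$ for every probability measure $\nu$ on $[0,\infty)$.

Let $\rho=\sum_kc_k\rho_{\lambda_k}$ be a convex combination involving only rates $\lambda_k\ge\alpha$. The Laplace transforms $\hat\rho_\lambda(z)=2\lambda/(2\lambda+z)$ satisfy

$$\frac{\hat\rho}{\hat\rho_\alpha}=1+\sum_kb_k(1-\hat\rho_{\lambda_k}),\qquad b_k=c_k\Big(\frac{\lambda_k}\alpha-1\Big)\ge0 .$$

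With $b=\sum_kb_k$, the reciprocal of this expression is

$$\frac1{1+b}\sum_{r\ge0}\Big(\frac{\sum_kb_k\hat\rho_{\lambda_k}}{1+b}\Big)^r .$$

This is the Laplace transform of a probability measure $\nu$, so $\rho_\alpha=\rho*\nu$. We conclude that

$$\sum_kc_k\,h(\lambda_k)\le h[\rho]\le h(\alpha).\tag{S14}$$

Taking a single component shows that $h(\lambda)$ is non-increasing.

Write $A=O\,{\rm diag}(\lambda_k)\,O^T$ with $O$ orthogonal. The modes $z=O^Tx$ solve the non-interacting equations with rates $\lambda_k$. Hence $I_{\rm modes}=I(z)$, and $H(z)=H(x)$. From Eq. (3),

$$H(z_k)=h(\lambda_k)-\tfrac12\log\lambda_k,\qquad H(x_\mu)=h[\rho^{(\mu)}]+\tfrac12\log\Sigma_{\mu\mu},$$

where

$$\rho^{(\mu)}=\sum_kc_{\mu k}\,\rho_{\lambda_k},\qquad c_{\mu k}=\frac{O_{\mu k}^2/\lambda_k}{\sum_lO_{\mu l}^2/\lambda_l}.$$

Since $\det\Sigma=\prod_k\lambda_k^{-1}$, we obtain the identity

$$I_{\rm tot}-I_{\rm int}-I_{\rm modes}=\sum_\mu h[\rho^{(\mu)}]-\sum_kh(\lambda_k).\tag{S15}$$

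Here $\alpha_\mu=\min\{\lambda_k:O_{\mu k}\ne0\}$, so the upper bound in Eq. (14) follows from Eq. (S14).

For the lower bound, note that both $1/\lambda$ and $h(\lambda)$ are non-increasing. Equation (S14) and Chebyshev's sum inequality, with weights $O_{\mu k}^2$, give

$$h[\rho^{(\mu)}]\ge\sum_kc_{\mu k}\,h(\lambda_k)\ge\sum_kO_{\mu k}^2\,h(\lambda_k).$$

Summing over $\mu$ shows that Eq. (S15) is non-negative.

Finally, suppose that Eq. (S15) vanishes and $A$ is not diagonal. Some $e_\mu$ is not an eigenvector, so $\rho^{(\mu)}$ gives positive weight to two distinct rates $\lambda$ and $\lambda'$. The equality case of Eq. (S13) gives $V_\lambda=V_{\lambda'}$ almost surely.

By stationarity and continuity, the processes $V_\lambda(t)=\int D(t-s)\rho_\lambda(ds)$ and $V_{\lambda'}(t)$ then coincide at all times. For almost every $t$ they satisfy

$$\dot V_\lambda=2\lambda(D-V_\lambda),\qquad\dot V_{\lambda'}=2\lambda'(D-V_{\lambda'}).$$

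Subtracting gives $D=V_\lambda$, and then $\dot V_\lambda=0$. So $D$ is almost surely constant in time, up to a null set of times. ∎
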